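\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Greedy Scheduling Is Order-Optimal for Sum Age of Information over Any Number of Identical Lossy Hops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the age of information (AoI) of $K$ equally weighted processes whose updates cross $H$ hops in series. Under the greedy policy, each hop serves the processes with the largest AoI gap across that hop. Suppose that every hop makes $S$ transmissions per slot and that each fails independently with probability $p\in(0,1)$. We prove that the long-run average AoI is
\[
\frac{K}{2S(1-p)}+\Theta\big(\sqrt{KH}+H\big)
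\]
both under the greedy policy and under optimal centralized scheduling. The result holds for all $K\ge S$, all $H\ge2$ and every tie-breaking rule, with constants that depend only on $S$ and $p$. The greedy policy is therefore within a constant factor of the optimum however long the route is, and it is asymptotically optimal when $H/K\to0$. The constant-factor guarantee extends to unequal hops, provided that the first hop has a fixed positive error probability, the number of transmissions per hop is bounded, and every later hop has more than half the rate of the first by a fixed margin. Over all hop parameters and tie-breaking rules, the worst-case ratio is exactly $2H-1$. We also show that, contrary to an earlier claim, the greedy policy is not exactly optimal for a single error-prone relay.
\end{abstract}

\begin{IEEEkeywords}
Age of information, relay networks, greedy policy, age difference, tandem queues.
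\end{IEEEkeywords}

\section{Introduction}

A monitor can act only on the newest measurement that has reached it. Age of information (AoI), the time since that measurement was taken, is the usual measure of how well a network serves such a monitor \cite{Yates}. When many sensors share a relay, the relay must choose both which sensors to sample and which destinations to update. Each further relay on the route adds another such choice.

Song, G\"und\"uz and Choi \cite{Song} proposed a greedy policy for one relay. It samples the processes that are stalest at the relay, and it forwards those for which the destination lags furthest behind the relay. Both steps apply the same rule: serve the largest AoI gaps across the hop. They proved that this policy is optimal in an error-free symmetric network, and stated that it remains optimal under transmission errors. The rule makes sense on a route of any length. It needs no link statistics, no end-to-end feedback and no tuning.

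There is nevertheless a reason to expect it to fail on lossy routes. The greedy sampler never idles, so a line of identical hops runs at full load. Errors on different hops are not simultaneous, and a backlog forms at every relay. If each relay held a constant fraction of the $K$ processes, the AoI after $H$ hops would be of order $KH$. This is the order obtained by scheduling at random, whereas the optimum is of order $K+H$.

We prove that the greedy policy avoids this outcome. Let hop $i$ make $S_i$ transmissions per slot with error probability $p_i$, and let $c_i=S_i(1-p_i)$ be its rate. Throughout, the processes have equal weights and see the same error probability on a given hop. Our contributions are as follows.
\begin{itemize}
\item For identical hops with $0<p<1$, the greedy policy and the optimal centralized policy both have average AoI $K/(2c)+\Theta(\sqrt{KH}+H)$, with constants depending only on $S$ and $p$ (Theorem~\ref{thm:sharp}). Thus the greedy policy attains the exact leading term, and the extra AoI caused by relaying is within a constant factor of the least possible. The upper bound also holds when later hops are faster than the first and the $S_i$ are bounded.
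\item Suppose that $0<p_1<1$, $S_i\le\bar S$ and $c_i\ge(\frac12+\delta)c_1$ for all $i$, so that later hops may be overloaded. Then the greedy policy is within a factor of the optimum that depends only on $p_1$, $\bar S$ and $\delta$ (Theorem~\ref{thm:constant}).
\item For arbitrary hop parameters, the greedy policy is within a factor $2H-1$ of the optimum. This factor is approached with very rare errors and an unfavorable tie-breaking rule (Theorem~\ref{thm:worst}). In particular, the constant in Theorem~\ref{thm:constant} must depend on $p_1$.
\item For one relay with one transmission per hop and errors on both hops, the greedy policy is strictly suboptimal for every sufficiently long finite horizon (Proposition~\ref{prop:notopt}). Hence \cite[Theorem~4]{Song} does not hold as stated, and the results above describe what holds in its place.
\end{itemize}

The main proofs rest on the following mechanism. A packet carries its AoI gap with it, so the gap acts as a priority along the whole route. Errors on the first hop make these priorities fluctuate slightly. From time to time, every process receives a packet of slightly higher priority than usual. These packets absorb any older packets of the same process that they catch, and so clear the line. Low-priority packets can gain priority by merging, but it takes two of them to make one high-priority packet. This two-for-one exchange leaves spare capacity for the high-priority class even when the line is fully loaded.

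\subsection{Related Work}

For one hop with symmetric users, serving the largest age is optimal \cite{Kadota}; see \cite{Sun} for related queueing models. We use the coupling method of these papers for the first hop. For a single flow, last-generated-first-served policies are optimal or near-optimal in multi-hop networks under suitable service distributions \cite{Bedewy}. Competition among flows does not arise there.

The maximum-age-difference rule was proposed for a single server in \cite{Beytur}. Stationary randomized policies for many flows and many hops were analyzed in \cite{Talak,Tripathi}. Their AoI is a sum over hops and equals $KH/c$ on a line of identical hops. The work \cite{Tripathi} also proposed age-difference scheduling as a local heuristic for multi-hop networks. We are not aware of an earlier guarantee for this heuristic that is independent of the number of hops. Two-hop systems with random arrivals were treated by dynamic programming, drift-plus-penalty methods and learning in \cite{Zakeri}.

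Three ingredients of our analysis have well-known precedents. Accounting for AoI through accumulated reductions is taken from \cite{Song}. Tracing busy periods backward goes back to Loynes \cite{Loynes} and to delay-sequence arguments in packet routing \cite{Leighton}. The scale $\sqrt{KH}$ is familiar from queues in series \cite{Glynn}. What is new here is the treatment of priorities that change when packets merge, and the use of sampling noise to clear the backlog.

Section~\ref{sec:model} describes the network and Section~\ref{sec:problem} defines the objective and the greedy policy. Section~\ref{sec:analysis} contains the results and their proofs. Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}

There are $K$ processes and $H\ge2$ hops. Node $0$ stands for the sensors, nodes $1,\dots,H-1$ are full-duplex relays, and node $H$ stands for the destinations. Hop $i$ leads from node $i-1$ to node $i$. Sensors generate updates at will, and each relay keeps the newest update of every process. The network of \cite{Song} is the case $H=2$.

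Time is slotted, and \emph{time $t$} means the beginning of slot $t\ge1$. Hop $i$ has $S_i$ channels, where $1\le S_i\le K$. In each slot it selects at most $S_i$ distinct processes and assigns them to distinct channels. Each channel then fails with probability $p_i\in[0,1)$, independently of the selections, of the past and of the other channels. Let $Y_i(t)$ be the number of channels of hop $i$ that work in slot $t$. These variables are independent and binomial, with mean
\begin{equation}
c_i=S_i(1-p_i).
\end{equation}

Let $g_{i,k}(t)$ be the AoI of process $k$ at node $i$. We have $g_{0,k}(t)=0$. For $i\ge1$ we have $g_{i,k}(1)=1$ and
\begin{equation}\label{eq:evol}
g_{i,k}(t+1)=\begin{cases}
g_{i-1,k}(t)+1,&\text{if hop $i$ transmits $k$ successfully in slot $t$},\\
g_{i,k}(t)+1,&\text{otherwise}.
\end{cases}
\end{equation}
The AoI at the destination is $h_k(t)=g_{H,k}(t)$. The \emph{gap} across hop $i$ is
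\begin{equation}
d_{i,k}(t)=g_{i,k}(t)-g_{i-1,k}(t)\ge0,
\end{equation}
so $h_k(t)=\sum_{i=1}^Hd_{i,k}(t)$. The time stamp held by node $i$ is $\zeta_{i,k}(t)=t-g_{i,k}(t)$.

We will use an equivalent description of these dynamics. A \emph{sample} is a successful transmission on hop $1$. Its \emph{size} is the number of slots since the previous sample of the same process, or since slot $0$ if there is none. For $i\ge2$ and $d_{i,k}(t)>0$, the samples of process $k$ taken in the slots $(\zeta_{i,k}(t),\zeta_{i-1,k}(t)]$ form a \emph{packet} waiting at hop $i$. The size of this packet is $d_{i,k}(t)$, which is the sum of the sizes of its samples. Physically, only its newest sample is stored.

By \eqref{eq:evol}, the packets evolve as follows in each slot. All successfully transmitted packets advance by one hop, those that cross hop $H$ leave, and new samples enter at hop $2$. Then any two packets of the same process at the same hop \emph{merge}. Packets never split, and packets of one process never overtake each other. We write $Q(t)$ for the total number of packets at time $t$.

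\section{Problem Formulation}\label{sec:problem}

\begin{definition}
A scheduling policy $\pi$ chooses the selections of all hops in slot $t$ from the history of the whole network up to time $t$, possibly with independent randomization.
\end{definition}

We denote this history by $\mathcal F_t$. The average AoI over a horizon $T$, its long-run value and the optimum are
\begin{equation}
V^\pi(T)=\frac1{TK}\sum_{t=1}^T\sum_{k=1}^K\E\big[h_k(t)\big],\qquad
V^\pi=\limsup_{T\to\infty}V^\pi(T),\qquad V^*=\inf_\pi V^\pi .
\end{equation}

The greedy policy $G$ is given in Algorithm~\ref{alg:greedy}. Since $d_{1,k}=g_{1,k}$, it coincides for $H=2$ with the policy of \cite{Song} for equal weights. Ties may be broken by any rule, including one that depends on the history. Our upper bounds hold for all such rules.

\begin{algorithm}[ht]
\caption{Greedy policy on a line}\label{alg:greedy}
\begin{algorithmic}
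\For{every slot $t$ and every hop $i$}
\State Select $S_i$ processes with the largest gaps $d_{i,k}(t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Performance of the Greedy Policy}\label{sec:analysis}

We first determine what the greedy policy guarantees on an arbitrary line. We then show that a lossy first hop removes the dependence on $H$, and finally we obtain the sharp estimate for identical hops.

\subsection{Worst-case ratio on an arbitrary line}

We begin with a limit that applies to every policy.

\begin{lemma}\label{lem:lower}
For every hop $i$,
\begin{equation}\label{eq:lower1}
V^*\ge \frac{K}{2c_i}+H-1 .
\end{equation}
If $S_i=S$ and $p_i=p\in(0,1)$ for all $i$, and $c=S(1-p)$, then there is $\gamma=\gamma(S,p)>0$ such that
\begin{equation}\label{eq:lower2}
V^*\ge\frac K{2c}+\gamma\big(\sqrt{KH}+H\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix a policy and a large $t$. Let $N(L)$ be the number of processes with $h_k(t)\le L$. Then
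\begin{equation}\label{eq:layers}
\frac1K\sum_k\E[h_k(t)]=\sum_{L=0}^{t-1}\Big(1-\frac{\E[N(L)]}K\Big),
\end{equation}
and every term is nonnegative. A process counted by $N(L)$ has an update that crossed hops $1,\dots,H$ in slots $t-L\le v_1<\dots<v_H<t$. The slot $v_i$ is confined to a fixed set of $(L-H+1)^+$ slots, so $\E[N(L)]\le c_i(L-H+1)^+$. Since $\sum_{j\ge0}(1-jc_i/K)^+\ge K/(2c_i)$, this proves \eqref{eq:lower1}.

Now let the hops be identical and put $\tau=K/c$. If $\tau<H$, then $\sqrt{KH}\le\sqrt c\,H$ and \eqref{eq:lower2} follows from \eqref{eq:lower1}. Assume $\tau\ge H$.

Partition the slots $[t-L,t)$ into consecutive, possibly empty, intervals $I_1,\dots,I_H$. For each update as above, take the first $i$ for which $v_i$ is not later than the end of $I_i$. Then $v_i\in I_i$. Hence every such partition satisfies
\[
N(L)\le\sum_{i=1}^H\sum_{v\in I_i}Y_i(v).
\]
Let $\tau/2\le L\le\tau$, $J=\lfloor H/2\rfloor$ and $\ell=\lfloor L/J\rfloor\ge L/(2J)$. For $j=1,\dots,J$, assign the $j$-th group of $\ell$ slots to whichever of hops $2j-1$ and $2j$ has fewer working channels in that group. Assign the remaining slots to hop $H$.

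The minimum of two independent $\mathrm{Bin}(S\ell,1-p)$ variables has mean at most $c\ell-\gamma_0\sqrt\ell$ for all $\ell\ge1$, where $\gamma_0=\gamma_0(S,p)>0$. This follows from the central limit theorem for large $\ell$ and from nondegeneracy for the others. Therefore $\E[N(L)]\le cL-\gamma_0\sqrt{J\tau}/2$ for at least $\tau/4$ integers $L\le\tau$. For the other $L\le\tau$ we use $\E[N(L)]\le cL$. Then \eqref{eq:layers} gives $V^*\ge\tau/2+\gamma_0\sqrt{J\tau}/(8c)$. Averaging this bound with \eqref{eq:lower1} proves \eqref{eq:lower2}.
\end{IEEEproof}

The next lemma applies the reduction accounting of \cite{Song} to each hop separately.

\begin{lemma}\label{lem:gap}
Under the greedy policy, for every hop $i$ and every $T$,
\begin{equation}
\frac1{TK}\sum_{t=1}^T\sum_{k=1}^K\E[d_{i,k}(t)]\le\frac K{c_i}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
A successful transmission of $k$ on hop $i$ raises $\zeta_{i,k}$ by $d_{i,k}(t)$. The $S_i$ largest gaps make up at least a fraction $S_i/K$ of the total. Hence the conditional expected increase of $\sum_k\zeta_{i,k}$ in slot $t$ is at least $(c_i/K)\sum_kd_{i,k}(t)$. The total increase over $T$ slots is at most $KT$.
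\end{IEEEproof}

Exact optimality is lost already with one relay.

\begin{proposition}\label{prop:notopt}
Let $H=2$, $S_1=S_2=1$, $K\ge2$ and $p_1,p_2\in(0,1)$. For every sufficiently large $T$ and every tie-breaking rule, the greedy policy does not minimize $V^\pi(T)$.
\end{proposition}

\begin{IEEEproof}
Choose a positive integer $x$ such that $x>(1-p_2)y$, where $y=x+K-1$. Let $T$ be so large that $n=T-2-K-x\ge x$. The following event has positive probability. Hop $1$ fails in slots $1,\dots,n$ and works in slots $n+1,\dots,n+K$. Hop $2$ works in slots $n+2,\dots,n+K$. Both hops fail in the next $x-1$ slots.

On this event, consider time $T-2$. The process $k$ that was sampled last has relay AoI $x$ and a second-hop gap $D=n+K\ge y$. All other second-hop gaps are zero, and the largest relay AoI is $y$. The greedy policy forwards $k$ and samples the process with relay AoI $y$. Modify it so that it samples $k$ instead.

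The change affects only $\sum_jh_j(T)$, and it does so through the largest second-hop gap at time $T-1$. If the sampling attempt fails, the two policies agree. If it succeeds, the expected largest gap is $(1-p_2)y+p_2D$ under the greedy policy and $(1-p_2)x+p_2(D+x)$ under the modified one. The latter is larger by $x-(1-p_2)y>0$, so the modified policy has a strictly smaller cost.
\end{IEEEproof}

The state used above has $h_k=T-2$ and cannot occur earlier, so the modification can be made as a function of the current ages, as \cite{Song} requires of a policy. The argument for \cite[Theorem~4]{Song} discards the failed transmissions and appeals to the error-free case. That step loses the synchronization of the two hops on which the error-free proof depends. The error-free results of \cite{Song} are not affected.

\begin{theorem}[Worst-case ratio]\label{thm:worst}
On every line and for every tie-breaking rule, $V^G\le(2H-1)V^*$. Conversely, for every $H\ge2$ and $\eta>0$, there are a line with $S_i=1$ and $0<p_i<\eta$ for all $i$, and a tie-breaking rule, such that $V^G\ge(2H-1-\eta)V^*$.
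\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} The greedy policy minimizes $\E[\sum_kg_{1,k}(t)]$ for every $t$. To see this, compare it with a policy $\pi$. We may assume that $\pi$ uses all channels of hop $1$, because extra samples only lower the $g_{1,k}$. Let both policies assign their selections to the channels in decreasing order of AoI, and give them the same channel outcomes. A working channel $j$ resets the $j$-th largest AoI under $G$, and an AoI of rank at least $j$ under $\pi$. By induction on $t$, the sorted AoI vector at node $1$ under $G$ is componentwise at most that under $\pi$.

Since $h_k\ge g_{1,k}$, hop $1$ contributes at most $V^*$ to $V^G$. By Lemmas~\ref{lem:gap} and~\ref{lem:lower}, each other hop contributes at most $K/c_i\le2V^*$.

\emph{Construction.} Fix $K\ge4$, and let $S_i=1$ and $p_i=\varepsilon^{H+1-i}$. We let $\varepsilon\to0$, and the $O(\cdot)$ terms may depend on $K$ and $H$. The sampler visits the processes cyclically. Number the samples consecutively, so that $m$ and $m+K$ belong to the same process.

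A \emph{single} is a packet that consists of one sample of size $K$. A slot is \emph{perfect} for a hop if the hop delivers consecutively numbered singles in the previous slot and in this one. Let $\sigma_i$ be the upper limit of the expected fraction of slots that are not perfect for hop $i$. Then $\sigma_1\le(K+2)p_1$.

A hop $i\ge2$ is \emph{regular with backlog $j\ge1$} if its packets are singles and are exactly the last $j$ samples to have arrived. We break ties in favor of the oldest packet, with one exception. When the hop is regular with backlog at least $K-1$, it withholds its oldest single until that single merges. Call a slot \emph{quiet} if it is perfect for hop $i-1$ and hop $i$ works. Withholding is abandoned after any slot that is not quiet. Otherwise it ends with a merge within two slots. Put $B=3K^2$. The rule has two properties.

First, after $B$ consecutive quiet slots the hop is regular with backlog at most $K-2$. Indeed, in a quiet slot one packet arrives and one leaves unless the hop is empty, so a quiet run contains at most $K$ merges. A run of length $B$ thus contains $K+3$ consecutive slots without a merge. No withholding occurs in the first $K+1$ of them. In the first $K$ of them every process receives a new single, so all older packets leave, and the new singles are sent in order. The claim follows. The hop keeps this backlog, and delivers consecutive singles, for as long as the slots are quiet. Consequently $\sigma_i\le(B+3)(\sigma_{i-1}+p_i)$, and $\sigma_i=O(p_i)$ by induction.

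Second, suppose that the hop is regular with backlog $j\le K-2$ and fails in a slot that is perfect for hop $i-1$. It becomes regular with backlog $j+1$. If $j+1=K-1$, let $m$ be its oldest single and suppose that quiet slots follow. The hop sends $m+1$ and $m+2$, then the merged packet $\{m,m+K\}$, and then $m+3,\dots,m+K-1$. No other merge occurs. It ends up regular with backlog $K-2$, and it holds at least $K-2$ packets of size at least $K$ throughout.

Call a slot a \emph{disturbance} if it is not perfect for hop $i-1$, or if hop $i$ fails in it and also failed in one of the preceding $B$ slots. Disturbances have density at most $\sigma_{i-1}+Bp_i^2$. Wait $2B+1$ slots after a disturbance, and then wait for $K$ further failures of hop $i$. If no new disturbance has occurred, the two properties show that the hop holds at least $K-2$ packets of size at least $K$ until the next one. The fraction of slots in which it holds fewer is therefore at most
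\[
(\sigma_{i-1}+Bp_i^2)(2B+2+K/p_i)=O(\varepsilon).
\]

The ages at node $1$ are eventually distinct, so $V^G\ge\frac{K+1}2+(H-1)(K-2)-O(\varepsilon)$. A fixed timetable that samples cyclically and forwards each sample immediately gives $V^*\le\frac{K+1}2+H-1+O(\varepsilon)$. Letting $\varepsilon\to0$ and then $K\to\infty$ completes the proof.
\end{IEEEproof}

Thus the greedy policy can keep every relay almost full. The construction needs long periods in which all samples have the same size. We show next that a fixed error probability on the first hop rules this out.

\subsection{Constant-factor optimality with a lossy first hop}\label{sec:constant}

From now on we consider the greedy policy and assume that
\begin{equation}\label{eq:assume}
0<p_1<1,\qquad S_i\le\bar S,\qquad c_i\ge\big(\tfrac12+\delta\big)c_1\quad\text{for all }i,
\end{equation}
where $0<\delta\le\frac12$. The symbols $C$ and $\gamma$ denote positive constants that depend only on $p_1$, $\bar S$ and $\delta$, and may change from line to line. We write
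\[
c=c_1,\qquad \tau=K/c,\qquad A(u,v)=\sum_{u\le j<v}Y_1(j).
\]
Thus $A(u,v)$ is the number of samples taken in the slots $[u,v)$.

Fix a threshold $\theta\ge0$. A sample or packet is \emph{large} if its size exceeds $\theta$, and \emph{small} otherwise. Its \emph{charge} is $1$ if it is large and $\frac12$ if it is small. Any two objects have total charge at least $1$. Hence the charge of a packet is at most the total charge of any packets or samples of which it is the union.

For $i\ge2$, the pair $(i,v)$ is \emph{blocked} if some large packet that waits at hop $i$ at time $v$ does not cross that hop in slot $v$.

\begin{definition}
A \emph{trail} on $[u,t]$ is a map $\iota:\{u,\dots,t\}\to\{1,\dots,H\}$ with $\iota(t)=H$ such that, for $u\le v<t$, we have $\iota(v+1)\ge2$ and one of the following holds:
\begin{itemize}
\item $\iota(v+1)=\iota(v)+1$;
\item $\iota(v+1)=\iota(v)$ and $(\iota(v),v)$ is blocked.
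\end{itemize}
Slots of the second kind are \emph{flat}. The trail \emph{counts} the large packets that cross hop $\iota(v)$ in a flat slot $v$. Their total number is $D(\iota)$.
\end{definition}

The following deterministic lemma is the core of the analysis.

\begin{lemma}\label{lem:trail}
Let $\theta\ge0$ and $1\le s\le t$. On every sample path there are a time $u\in[s,t]$, a trail $\iota$ on $[u,t]$ and a set $\mathcal P$ of packets present at time $u$ with the following properties.
\begin{enumerate}
\item The packets counted by $\iota$ and the packets present at time $t$ are pairwise disjoint sets of samples. Each of them is a union of members of $\mathcal P$ and of samples taken in $[u,t)$.
\item If $u>s$, every member of $\mathcal P$ is small. In this case, if a large sample was taken before slot $u$, then neither it nor any earlier sample of its process lies in a member of $\mathcal P$.
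\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Set $\iota(t)=H$ and proceed backward. Put $\iota(v)=\iota(v+1)$ if $(\iota(v+1),v)$ is blocked, and $\iota(v)=\iota(v+1)-1$ otherwise. Stop at the first time $u$ with $\iota(u)=1$ or $u=s$. The result is a trail.

Call a packet at hop $j$ \emph{safe} at time $v$ if its process has a large packet at some hop $j'$ with $\iota(v)<j'\le j$. Call a sample \emph{settled} if it lies in a safe packet or has left the network.

A settled sample stays settled. To prove this, consider a large packet at a hop $j'>\iota(v)$. If $j'>\iota(v+1)$, it is still beyond the trail at time $v+1$. Otherwise $j'=\iota(v+1)=\iota(v)+1$. Then $(j',v)$ is not blocked, so the packet advances and is again beyond the trail. It remains large under merging. The packets of the same process that were ahead of it stay ahead of it, merge with it, or leave.

A packet counted in slot $v$ is at hop $\iota(v)$ at time $v$, so its samples are unsettled. At time $v+1$ they are settled, because the packet is large and has moved beyond $\iota(v+1)=\iota(v)$. The samples present at time $t$ are unsettled, because $\iota(t)=H$. This proves disjointness. It also shows that none of these samples was settled at time $u$. Let $\mathcal P$ be the set of packets that are not safe at time $u$. Since packets never split, the first property follows.

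If $u>s$, then $\iota(u)=1$ and every large packet is safe at time $u$. A large sample taken before slot $u$ has either left or lies in a large packet. In both cases it is settled, and so are all earlier samples of its process. This proves the second property.
\end{IEEEproof}

We next show that every trail counts packets at nearly the full rate. Let $c_*=\min_{i\ge2}c_i$. For a window of $L\ge1$ slots starting at $s$, define
\[
\Xi_\theta(s,L)=\max\big\{c_*(t-u)-D(\iota):\ s\le u\le t\le s+L,\ \iota\text{ is a trail on }[u,t]\big\}\ge0 .
\]

\begin{lemma}\label{lem:deficit}
For all $\theta$, $s$, $L$ and $x\ge1$,
\begin{equation}
\Pr\Big[\Xi_\theta(s,L)>Cx\sqrt{H(L+H)}\ \Big|\ \mathcal F_s\Big]\le e^{-x^2H}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $i\ge2$ define
\[
\Delta_i(v)=\begin{cases}
c_i-Y_i(v),&\text{if at least $S_i$ large packets wait at hop $i$ at time $v$},\\[2pt]
c_i\Big(1-\dfrac{\ind\{Y_i(v)=S_i\}}{(1-p_i)^{S_i}}\Big),&\text{otherwise}.
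\end{cases}
\]
Ordered by $v$ and then by $i$, these variables are martingale differences. By \eqref{eq:assume}, $1-p_i\ge c/(2\bar S)$, so $|\Delta_i(v)|\le\beta$ for a constant $\beta$.

In a blocked pair $(i,v)$, at least $c_i-\Delta_i(v)$ large packets cross hop $i$. In the first case of the definition, the greedy policy selects only large packets, and $Y_i(v)$ of them cross. In the second case it selects all large packets, so blocking forces $Y_i(v)<S_i$ and $\Delta_i(v)=c_i$. A trail has fewer than $H$ slots that are not flat. Hence
\begin{equation}\label{eq:flat}
c_*(t-u)-D(\iota)\le\bar SH+\sum_{v\text{ flat}}\Delta_{\iota(v)}(v).
\end{equation}

Divide the window into at most $H$ intervals of at most $\ell=\lceil L/H\rceil$ slots. A \emph{cell} $e$ is a pair consisting of a hop $i\ge2$ and one of these intervals. Let $\xi_e$ be the largest absolute value of an initial partial sum of the $\Delta_i(v)$ in cell $e$. The flat slots of a trail lie in the cells of a monotone path in the grid of cells. There are at most $4^H$ maximal such paths, and each has at most $2H$ cells. Within a cell the flat slots are consecutive. So the sum in \eqref{eq:flat} is at most $2\sum_e\xi_e$, taken over the path.

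Let $M$ be a positive integer, and suppose that $\sum_e\xi_e\ge(M+2H)\sqrt\ell$ on some path. Then there are integers $m_e\ge0$ with sum $M$, and a sign for each cell, such that the signed partial sums in cell $e$ reach $m_e\sqrt\ell$. There are at most $2^{M+6H}$ choices of the path, the integers and the signs.

Fix one choice, and stop the signed sum in each cell when it first reaches its level. The total over the cells is a martingale with at most $2H\ell$ increments, each bounded by $\beta$. By Azuma's inequality, it ends at or above $M\sqrt\ell$ with probability at most $\exp(-M^2/(4\beta^2H))$.

Take $M=\lceil C'xH\rceil$ with $C'$ a large constant. The union bound is then at most $e^{-x^2H}$. Outside this event, $\Xi_\theta(s,L)\le\bar SH+2(M+2H)\sqrt\ell$. The lemma follows because $H\sqrt\ell\le\sqrt{H(L+H)}$.
\end{IEEEproof}

We turn to the sampler. Call a slot \emph{full} if all channels of hop $1$ work in it.

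\begin{lemma}\label{lem:sampler}
The greedy sampler has the following properties.
\begin{enumerate}
\item If $A(u,v)\ge K$ and slot $v''\ge v$ is full, then every process is sampled in $[u,v'']$.
\item If a process has consecutive samples in slots $v'<v$, then $A(v',v)\ge K-S_1$.
\item For every $t$, $\frac1K\sum_k\E[g_{1,k}(t)]\le\frac K{2c}+C$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The processes not sampled from slot $u$ onward are strictly older than all others. While at least $S_1$ of them remain, every success removes one. Hence at most $\max\{K-A(u,v),S_1\}$ remain at time $v$. Once at most $S_1$ remain, all of them are selected in every slot. This proves the first property.

For the second, the $K-S_1$ processes not selected in slot $v$ are no older than the given one. Each of them was therefore sampled in $[v',v)$.

For the third, extend $Y_1$ to an i.i.d.\ sequence on all integer slots. Going backward from $t$, let $L_j$ be the number of slots needed to collect $j$ successes. Let $L^*$ be the number needed to find a full slot and then $K$ further successes. The sum $\sum_kg_{1,k}(t)$ equals the sum over $0\le L<t$ of the number of processes not sampled in $[t-L,t)$. By the first paragraph, this number is at most $(K-A(t-L,t))^++S_1\ind\{L<L^*\}$. Hence
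\[
\sum_kg_{1,k}(t)\le\sum_{j=1}^KL_j+S_1L^* .
\]
Wald's identity gives $\E[L_j]\le(j+S_1)/c$ and $\E[L^*]\le(1-p_1)^{-S_1}+(K+S_1)/c$, and the claim follows.
\end{IEEEproof}

Sample sizes are therefore close to $\tau$, with fluctuations of order $\sqrt K$. We place the threshold in the upper tail of these fluctuations. Let $n=\lceil6/\delta\rceil\ge12$, and divide time into consecutive \emph{blocks} of $b=\lceil n\tau\rceil$ slots.

\begin{lemma}\label{lem:blocks}
There are constants $K_0$ and $\rho>0$, depending only on $p_1$, $\bar S$ and $\delta$, such that the following holds for $K\ge K_0$. There is a threshold $\theta>0$, and each block has two events, \emph{calm} and \emph{good}, determined by the values of $Y_1$ in that block.
\begin{enumerate}
\item A block is calm with probability at least $1-\delta c/(8S_1)$. The samples of a calm block have total charge at most $(\frac12+\frac\delta4)cb$.
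\item A block is good with probability at least $\rho$. In a good block starting at $s$, call $z=s+\lfloor4\tau\rfloor$ its \emph{checkpoint}. Then:
\begin{enumerate}
\item the last sample of every process before slot $z$ is large and lies in the block;
\item the slots $[z,s+b)$ contain at least $K/4$ small samples, but at most one of each process;
\item the last sample of every process in the block is large.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let the block start at $s$, and call $y(v)=(v-s)/\tau$ the position of slot $v$. Let $r>0$ be a constant, let $a=\lceil K^{1/4}\rceil$, and let $f$ be a fixed Lipschitz function on $[0,n+1]$ with $f(0)=0$. We say that the block \emph{follows} $f$ if any $a$ consecutive slots in it include a full slot, and
\begin{equation}\label{eq:tube}
\big|A(s,v)-c(v-s)-c\sqrt K f(y(v))\big|\le cr\sqrt K,\qquad s\le v\le s+b .
\end{equation}
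All statements below are for sufficiently large $K$.

Suppose that the block follows $f$. By \eqref{eq:tube} and the first part of Lemma~\ref{lem:sampler}, every process is sampled in any $\lceil3\tau/2\rceil$ consecutive slots of the block. Consider a sample in a slot $v$ of the block with $y(v)\ge2$. The previous sample of its process, in slot $v'$, then also lies in the block. That process is not sampled strictly between $v'$ and $v$, and there is a full slot in $[v-a,v)$. The first two parts of Lemma~\ref{lem:sampler} thus give
\[
K-S_1\le A(v',v)\le K+S_1(a+1).
\]
Together with \eqref{eq:tube}, this shows first that $v-v'=\tau+O(\sqrt K)$, so that $y(v')=y(v)-1+O(K^{-1/2})$. Using \eqref{eq:tube} again and the Lipschitz property, we obtain
\begin{equation}\label{eq:size}
\Big|(v-v')-\tau-\sqrt K\big(f(y(v)-1)-f(y(v))\big)\Big|\le(2r+1)\sqrt K .
\end{equation}
We set $\theta=\tau+(2r+1)\sqrt K$.

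A block is calm if it follows $f=0$. The condition on full slots fails with probability at most $b\big(1-(1-p_1)^{S_1}\big)^a$, which tends to zero. By Kolmogorov's inequality, \eqref{eq:tube} fails with probability at most $(n+1)/(cr)^2$. We fix $r$ so that this is at most $\delta c/(16S_1)$. In a calm block, \eqref{eq:size} shows that all samples at positions $y\ge2$ are small. The total charge is thus at most $(n+2)K/2+O(\sqrt K)\le(n+3)K/2\le(\frac12+\frac\delta4)cb$.

To define good blocks, let $\varphi$ be the continuous function that equals $0$ on $(-\infty,1]\cup[4.1,4.4]$, equals $4r+3$ on $[2,4]\cup[4.5,\infty)$, and is linear on the remaining intervals. Put $f(y)=-\sum_{j\ge0}\varphi(y-j)$, so that $f(y-1)-f(y)=\varphi(y)$. A block is good if it follows this $f$.

Since $0<p_1<1$, the variance of $Y_1$ is positive. By Donsker's theorem \cite{Billingsley}, the process $(A(s,v)-c(v-s))/(c\sqrt K)$, as a function of $y(v)$, converges in law to a nondegenerate Brownian motion. Such a motion has positive probability of staying in any uniform neighborhood of a continuous function that starts at zero. Hence a block is good with probability at least some $\rho>0$.

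By \eqref{eq:size}, the samples of a good block at positions in $[2,4]\cup[4.5,\infty)$ are large. Every process is sampled in any $\lceil3\tau/2\rceil$ consecutive slots, so (a) and (c) follow. The samples at positions in $[4.1,4.4]$ are small, and there are $0.3K-O(\sqrt K)$ or more of them. All small samples from slot $z$ onward have positions in $(4,4.5)$. No process has two samples there, because the second would have size below $\tau/2$, contrary to \eqref{eq:size}. This proves (b).
\end{IEEEproof}

These lemmas bound even the largest AoI in the network, at every time.

\begin{proposition}\label{prop:max}
Under \eqref{eq:assume} and for $K\ge K_0$, every $t$ and $x\ge0$ satisfy
\begin{equation}
\Pr\Big[\max_kh_k(t)>C(K+H)+xK\Big]\le Ce^{-\gamma x}.
\end{equation}
In particular, $\E[\max_kh_k(t)^2]\le C(K+H)^2$.
\end{proposition}

\begin{IEEEproof}
Apply Lemma~\ref{lem:trail} with $s=1$ and the threshold of Lemma~\ref{lem:blocks}. Let $z$ be the latest checkpoint of a good block with $z\le u$, or $z=1$ if there is none. By Lemma~\ref{lem:blocks}(2a) and the second part of Lemma~\ref{lem:trail}, no sample taken before slot $z$ lies in a member of $\mathcal P$. The first part of Lemma~\ref{lem:trail} now has two consequences. All samples taken before slot $z$ have left by time $t$, so
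\begin{equation}\label{eq:maxage}
\max_kh_k(t)\le t-z+b .
\end{equation}
Moreover, the counted packets are disjoint and each has charge $1$, so
\begin{equation}\label{eq:chargebound}
D(\iota)\le\text{the total charge of the samples taken in }[z,t).
\end{equation}

Number the blocks backward, with block $0$ containing slot $t$. Fix $m\ge1$ and put $m'=\lceil\delta m/8\rceil$. Consider the following events.
\begin{itemize}
\item Blocks $m+1,\dots,m+m'$ all exist and none is good.
\item More than $\frac{\delta c}{4S_1}(m+m'+1)$ of the existing blocks among $0,\dots,m+m'$ are not calm.
\item On the window of the last $(m+1)b$ slots before $t$, truncated at slot $1$, we have $\Xi_\theta>\delta cmb/8$.
\end{itemize}
The blocks are independent. So each of the first two events has probability at most $e^{-\gamma m}$, the second by Hoeffding's inequality. By Lemma~\ref{lem:deficit}, the same bound holds for the third once $mb\ge CH$.

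Suppose that $u$ lies in block $m$ and none of these events occurs. Since $t-u\ge(m-1)b$, the definition of $\Xi_\theta$ and \eqref{eq:assume} give
\[
D(\iota)\ge\big(\tfrac12+\delta\big)c(m-1)b-\tfrac\delta8cmb .
\]
On the other hand, $z$ lies in one of the blocks $0,\dots,m+m'$, and any block has charge at most $S_1b$. Hence \eqref{eq:chargebound} gives
\[
D(\iota)\le\big(\tfrac12+\tfrac\delta2\big)cb\,(m+m'+1).
\]
The lower bound exceeds the upper bound by at least $cb(\delta m/4-3)$, which is a contradiction for $m>12/\delta$. Therefore $u$ lies in block $m$ with probability at most $3e^{-\gamma m}$ whenever $m\ge C(1+H/K)$.

For such $m$, suppose that $u$ lies in one of the blocks $0,\dots,m-1$, and that one of the blocks $m,\dots,2m$ is good or does not exist. Then $t-z\le(2m+1)b$. By \eqref{eq:maxage}, $\Pr[\max_kh_k(t)>(2m+2)b]\le Ce^{-\gamma m}$. The claim follows because $b\le CK$.
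\end{IEEEproof}

\begin{theorem}[Constant-factor optimality for any number of hops]\label{thm:constant}
Assume \eqref{eq:assume}. There is a constant $C=C(p_1,\bar S,\delta)$ such that, for all $K$, $H$, $T$ and every tie-breaking rule,
\begin{equation}
V^G(T)\le C(K+H)\qquad\text{and}\qquad V^G\le C\,V^* .
\end{equation}
\end{theorem}

\begin{IEEEproof}
For $K\ge K_0$, the first bound follows from Proposition~\ref{prop:max}. For $K<K_0$, Lemma~\ref{lem:gap} gives $V^G(T)\le\sum_iK/c_i\le2K_0H/c$. The second bound follows from the first and \eqref{eq:lower1}.
\end{IEEEproof}

The number $\frac12$ in \eqref{eq:assume} is the charge of a small sample. Almost all samples are small, so in the long run large packets can be formed at little more than half the sampling rate. Every hop can carry that traffic, even if it cannot carry all the samples.

\subsection{Sharp estimate when the first hop is a bottleneck}

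We now assume that $c_i\ge c_1$ for all $i$, which is \eqref{eq:assume} with $\delta=\frac12$. This includes identical hops. We show that, when $K$ is large compared with $H$, all the relays together hold only $O(\sqrt{KH})$ packets.

\begin{proposition}\label{prop:backlog}
Let $0<p_1<1$, $S_i\le\bar S$ and $c_i\ge c_1$ for all $i$. There is a constant $C_1=C_1(p_1,\bar S)$ such that, if $K\ge C_1H$, then $\E[Q(t)^2]\le CKH$ for every $t$.
\end{proposition}

\begin{IEEEproof}
Take $C_1\ge\max\{K_0,1\}$, and let $\theta$ be the threshold of Lemma~\ref{lem:blocks}. Let $W(t)$ be the total charge of the packets at time $t$ for this threshold. Then $Q(t)\le2W(t)$ and $W(1)=0$.

Consider a block starting at $s$, and define
\[
Z=\max\{\Xi_0(s,b),\Xi_\theta(s,b)\}+\max_{s\le u\le v\le s+b}|A(u,v)-c(v-u)| .
\]
Since $c_*\ge c$, every trail on an interval $[u,v]\subseteq[s,s+b]$, for either threshold, satisfies
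\begin{equation}\label{eq:Z}
A(u,v)-D(\iota)\le Z .
\end{equation}
We have $b\le CK$ and $H\le K$. Hence Lemma~\ref{lem:deficit} and the maximal form of Azuma's inequality give
\begin{equation}\label{eq:Ztail}
\Pr\big[Z>Cx\sqrt{KH}\ \big|\ \mathcal F_s\big]\le4e^{-x^2},\qquad x\ge1 .
\end{equation}

Let $s\le v\le s+b$. First apply Lemma~\ref{lem:trail} on $[s,v]$ with threshold $0$. All packets are then large, so $\mathcal P$ is empty unless $u=s$. Counting disjoint packets gives $D(\iota)+Q(v)\le Q(s)+A(u,v)$. By \eqref{eq:Z},
\begin{equation}\label{eq:Qgrowth}
Q(v)\le Q(s)+Z .
\end{equation}

Next apply the lemma on $[s,v]$ with threshold $\theta$, and let $u$, $\iota$ and $\mathcal P$ now refer to this application. If $u=s$, the charge of $\mathcal P$ is at most $W(s)$. If $u>s$, its members are small, so by \eqref{eq:Qgrowth} its charge is at most $Q(u)/2\le W(s)+Z/2$. Let $A^-(u,v)$ be the number of small samples taken in $[u,v)$. The samples of $[u,v)$ have total charge $A(u,v)-A^-(u,v)/2$. Adding up charges and using \eqref{eq:Z}, we obtain
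\begin{equation}\label{eq:Wgrowth}
W(v)\le W(s)+\tfrac32Z-\tfrac12A^-(u,v).
\end{equation}

Suppose now that the block is good, with checkpoint $z$, and take $v=s+b$. There are two cases.

If $u\le z$, then $A^-(u,v)\ge K/4$ by Lemma~\ref{lem:blocks}(2b). Thus $W(v)\le W(s)-K/8+\frac32Z$.

If $u>z$, then the members of $\mathcal P$ contain only small samples taken in slot $z$ or later. This follows from Lemma~\ref{lem:blocks}(2a) and the second part of Lemma~\ref{lem:trail}. Each process has at most one small sample in $[z,v)$. Hence every counted packet, and every large packet present at time $v$, contains a large sample taken in $[u,v)$. By disjointness and \eqref{eq:Z}, at most $Z$ large packets are present at time $v$. A small packet present at time $v$ consists of the only small sample of its process in $[z,v)$. By Lemma~\ref{lem:blocks}(2c), a large sample of that process was taken later, and it lies in a large packet that cannot have left. So there are at most as many small packets as large ones, and $W(v)\le\frac32Z$.

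Let $I$ be the indicator that the block is good. The two cases and \eqref{eq:Wgrowth} show that
\begin{equation}\label{eq:recursion}
W(s+b)\le\big(W(s)-KI/8\big)^++\tfrac32Z .
\end{equation}
The variable $I$ is independent of $\mathcal F_s$ and has mean at least $\rho$.

Put $\lambda=\varepsilon/\sqrt{KH}$. By \eqref{eq:Ztail}, we can fix a constant $\varepsilon>0$ so small that $\E[e^{3\lambda Z}\mid\mathcal F_s]\le1+\rho/4$. We then take $C_1$ so large that $e^{-\lambda K/4}\le\frac12$, which gives $\E[e^{-\lambda KI/4}]\le1-\rho/2$. By \eqref{eq:recursion} and the Cauchy--Schwarz inequality,
\[
\E\big[e^{\lambda W(s+b)}\mid\mathcal F_s\big]\le2+\sqrt{(1+\rho/4)(1-\rho/2)}\;e^{\lambda W(s)} .
\]
The square root is a constant smaller than one. Hence $\E[e^{\lambda W}]\le C$ at all block boundaries, and by \eqref{eq:Wgrowth} at all times. Therefore $\E[Q(t)^2]\le4\E[W(t)^2]\le C/\lambda^2\le CKH$.
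\end{IEEEproof}

\begin{theorem}[AoI of the greedy policy and the fundamental limit]\label{thm:sharp}
Let $0<p_1<1$, $S_i\le\bar S$ and $c_i\ge c_1$ for all $i$. There is a constant $C=C(p_1,\bar S)$ such that, for all $K$, $H$, $T$ and every tie-breaking rule,
\begin{equation}\label{eq:sharp}
V^G(T)\le\frac K{2c_1}+C\big(\sqrt{KH}+H\big),\qquad
\frac{V^G}{V^*}\le1+C\min\Big\{1,\sqrt{H/K}\Big\}.
\end{equation}
If $S_i=S$ and $p_i=p\in(0,1)$ for all $i$, then there are $\gamma,C>0$, depending only on $S$ and $p$, such that
\begin{equation}\label{eq:twosided}
\gamma\big(\sqrt{KH}+H\big)\le V^*-\frac K{2S(1-p)}\le V^G-\frac K{2S(1-p)}\le C\big(\sqrt{KH}+H\big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
If $K<C_1H$, Theorem~\ref{thm:constant} gives $V^G(T)\le CH$. Let $K\ge C_1H$. A process that has no packet satisfies $h_k(t)=g_{1,k}(t)$, and at most $Q(t)$ processes have a packet. By the Cauchy--Schwarz inequality and Propositions~\ref{prop:max} and~\ref{prop:backlog},
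\[
\frac1K\sum_k\E\big[h_k(t)-g_{1,k}(t)\big]\le\frac1K\E\Big[Q(t)\max_kh_k(t)\Big]\le\frac{C\sqrt{KH}\,(K+H)}K\le C\sqrt{KH}.
\]
Adding the third part of Lemma~\ref{lem:sampler} proves the first bound in \eqref{eq:sharp}. The second follows from the first and \eqref{eq:lower1}. Finally, \eqref{eq:twosided} follows from the first bound and \eqref{eq:lower2}.
\end{IEEEproof}

The term $K/(2c_1)$ is needed even without relaying. For identical lossy hops, the remainder has two parts. The term $H$ is the time spent crossing the hops, and the term $\sqrt{KH}$ is the cost of errors that strike different hops at different times. By \eqref{eq:twosided}, a scheduler that sees the whole network can reduce this remainder by at most a constant factor.

If the first hop is faster than the slowest hop, whose rate is $c_{\min}$, a small change brings the line within Theorem~\ref{thm:sharp}. Let the first relay discard each received sample independently with probability $1-c_{\min}/c_1$. The first hop then acts as a hop of rate $c_{\min}$ with error probability in $(0,1)$. The resulting policy has AoI at most $K/(2c_{\min})+C(\sqrt{KH}+H)$, with $C$ depending only on $c_{\min}$ and $\bar S$. By \eqref{eq:lower1}, the leading term is again optimal. This variant requires knowledge of the ratio $c_{\min}/c_1$.

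\section{Conclusion}\label{sec:conclusion}

We analyzed the greedy largest-gap policy for equally weighted processes on a line of relays. Transmission errors destroy its exact optimality, and its worst-case ratio over all $H$-hop lines and tie-breaking rules is $2H-1$. For identical hops with a fixed number of channels and a fixed positive error probability, however, it matches the optimum in the leading term and in the order $\sqrt{KH}+H$ of the remainder. It stays within a constant factor of the optimum when later hops are slower than the first, as long as their rates exceed half of its rate by a fixed margin.

We have not optimized the constants, and the proofs do not give practically useful values for them. It remains open whether the unmodified greedy policy has a ratio independent of $H$ when a lossy first hop is at least twice as fast as some later hop. Unequal weights and process-dependent error probabilities are also not covered.

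\begin{thebibliography}{99}

\bibitem{Yates}
R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 39, no. 5, pp. 1183--1210, 2021.

\bibitem{Song}
J. Song, D. G\"und\"uz, and W. Choi, ``Optimal scheduling policy for minimizing age of information with a relay,'' arXiv:2009.02716.

\bibitem{Kadota}
I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 26, no. 6, pp. 2637--2650, 2018.

\bibitem{Sun}
Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, ``Age-optimal updates of multiple information flows,'' in \emph{Proc. IEEE INFOCOM Workshops}, 2018, pp. 136--141.

\bibitem{Bedewy}
A. M. Bedewy, Y. Sun, and N. B. Shroff, ``The age of information in multihop networks,'' arXiv:1712.10061.

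\bibitem{Beytur}
H. B. Beytur and E. Uysal-Biyikoglu, ``Minimizing age of information for multiple flows,'' in \emph{Proc. IEEE BlackSeaCom}, 2018, pp. 1--5.

\bibitem{Talak}
R. Talak, S. Karaman, and E. Modiano, ``Minimizing age-of-information in multi-hop wireless networks,'' in \emph{Proc. Allerton Conf.}, 2017, pp. 486--493.

\bibitem{Tripathi}
V. Tripathi, R. Talak, and E. Modiano, ``Information freshness in multi-hop wireless networks,'' arXiv:2111.09217.

\bibitem{Zakeri}
A. Zakeri, M. Moltafet, M. Leinonen, and M. Codreanu, ``Minimizing the AoI in resource-constrained multi-source relaying systems: Dynamic and learning-based scheduling,'' arXiv:2203.05656.

\bibitem{Loynes}
R. M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 58, no. 3, pp. 497--520, 1962.

\bibitem{Leighton}
F. T. Leighton, B. M. Maggs, A. G. Ranade, and S. B. Rao, ``Randomized routing and sorting on fixed-connection networks,'' \emph{J. Algorithms}, vol. 17, no. 1, pp. 157--205, 1994.

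\bibitem{Glynn}
P. W. Glynn and W. Whitt, ``Departures from many queues in series,'' \emph{Ann. Appl. Probab.}, vol. 1, no. 4, pp. 546--572, 1991.

\bibitem{Billingsley}
P. Billingsley, \emph{Convergence of Probability Measures}, 2nd ed. Wiley, 1999.

\end{thebibliography}
\end{document}
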